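# Calibrated Shift Augmentation for Linear Causal Partial Identification in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation (DA) along a known symmetry lowers the worst-case error of causal *partial identification (PI)* in a linear Gaussian model with infinite data. We extend and strengthen this guarantee when the dimension $m$ and sample size $n$ satisfy $m/n\to\alpha\in[0,1)$. Our model is linear, with i.i.d. sources of finite fourth moment. DA adds outcome-preserving shifts that are independent of the data, but need not be Gaussian, centered or bounded. In this regime the existing procedure, which reuses the same sensitivity radius after DA, can increase the worst-case error. We instead subtract from the squared radius the observed increase $\omega$ in training error. Coverage is then unchanged at every $n$. For every $\alpha<1$, the worst-case error falls by at least $c(\alpha)\,\omega/(1-\alpha)$, up to a term vanishing in probability. The constant $c(\alpha)\ge4$ is explicit and optimal.

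## 1 Introduction

Under hidden confounding, regression does not recover the causal effect of a treatment. PI reports the set of effects compatible with a bound on the confounding. Such a set is *valid* if it contains the true effect, and *robust* if even its worst member is close to that effect.

*Symmetry-Constrained Causal Partial Identification* (henceforth SCPI) proposes augmenting the data before running PI. Its Theorem 1 says that this lowers the worst-case error, both globally and on average over queries. That theorem assumes a linear Gaussian model, mean-zero augmentation and infinite data. The more general theory of Akbar et al. (2026) also concerns the population.

DA, however, is mostly used when data are scarce relative to the dimension. It converts confounding into noise, which costs nothing in the population but does cost something in a sample. For linear models with data-independent shifts and $m/n\to\alpha<1$, we obtain two results.

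1. **Fixed radius (Section 3).** We determine the $\alpha$ for which the global guarantee of SCPI survives. It fails on a whole interval.
2. **Calibrated radius (Section 4).** An observable correction gives both guarantees for every $\alpha<1$, the query-averaged one provided the radius is at least the true confounding bias. Coverage is unchanged, and the global gain has a data-computable lower bound with an optimal constant.

Both follow from one comparison principle (Lemma 6). In the sense relevant to PI, a shifted sample is asymptotically at least as good as an unshifted sample with less confounding and the same total residual variance.

## 2 Preliminaries

### 2.1 Causal model

**Assumption 1** (linear model, proportional sampling). We observe $n$ independent copies of $(X,Y)\in\mathbb R^m\times\mathbb R$, where
$$Y=f^\top X+\xi,\qquad X=\Sigma^{1/2}V,\qquad \xi=b^\top V+\sigma V_0 .$$
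The sources $V_0$ and $V=(V_1,\dots,V_m)$ are i.i.d. from a fixed law with mean $0$, variance $1$ and finite fourth moment. We let $n\to\infty$ with $m/n\to\alpha\in[0,1)$. The numbers $\beta=\|b\|$ and $\sigma>0$ are fixed. Otherwise $f$, $b$ and $\Sigma\succ0$ may vary with $n$.

Gaussian sources give the model of SCPI. The population regression coefficient is at $\Sigma$-distance $\beta$ from the causal effect $f$.

### 2.2 Data symmetries and augmentation

**Assumption 2** (exogenous invariant shifts). Observation $i$ is replaced by $(X_i+\gamma,Y_i)$ with $\gamma\sim\pi_i$. The probability measures $\pi_1,\dots,\pi_n$ have finite second moments, are supported on $\{\gamma:f^\top\gamma=0\}$, and are chosen independently of the data.

A point mass $\pi_i$ gives one shifted copy, as in the simulation of SCPI. A uniform measure on $k$ points gives $k$ copies. The shifts may grow arbitrarily fast with $n$. Define
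$$\Delta=\frac1n\sum_i\int\gamma\gamma^\top d\pi_i,\qquad q=\Sigma_{X,\xi}^\top\big[\Sigma^{-1}-(\Sigma+\Delta)^{-1}\big]\Sigma_{X,\xi}\ \ge0,$$
where $\Sigma_{X,\xi}=\operatorname{Cov}(X,\xi)$. We call $q$ the *confounding removed*. It is not observable.

### 2.3 Partial identification from a sample

The empirical risks before and after DA are
$$\hat R(h)=\frac1n\sum_i(Y_i-h^\top X_i)^2,\qquad \hat R_{\rm da}(h)=\frac1n\sum_i\int\big(Y_i-h^\top(X_i+\gamma)\big)^2d\pi_i .$$
SCPI (Lemma 2) works with ellipsoids of a fixed radius $r>0$ around the least-squares fit. Their sample versions are
$$\mathcal H_{\rm pi}=\{\hat R\le\min\hat R+r^2\},\qquad \mathcal H_{\rm da}=\{\hat R_{\rm da}\le\min\hat R_{\rm da}+r^2\}.$$
We use the two criteria of SCPI's Theorem 1:
$$E(\mathcal H)=\sup_{h\in\mathcal H}\|h-f\|_\Sigma^2,\qquad J(\mathcal H)=\mathbb E_{x\sim\mathcal N(0,\Sigma)}\sup_{h\in\mathcal H}\big(x^\top(h-f)\big)^2,$$
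with $\sup\emptyset=-\infty$. Limits of random quantities are in probability.

## 3 Implications of Sample Size

In the population, $E(\mathcal H_{\rm pi})=(\beta+r)^2$, and the proof in SCPI starts from this identity. For its replacement, put $z_\alpha=\alpha^{-1/2}-1\in(0,\infty]$ and, for $0<z<z_\alpha$,
$$\eta(z)=\frac z{1+z}-\alpha z,\qquad \Phi(z)=\frac{r^2+\alpha\sigma^2z}{\eta(z)}+(1+z)\beta^2 .$$

**Lemma 1** (baseline error). *Under Assumption 1, $E(\mathcal H_{\rm pi})\to\inf_z\Phi(z)$.*

*Proof.* This is Lemma 7(a) in Appendix A.4. □

**Proposition 1** (DA with a fixed radius). *Under Assumptions 1 and 2, if $\alpha+\sqrt\alpha\le1$, then*
$$E(\mathcal H_{\rm da})\le E(\mathcal H_{\rm pi})-(1-\sqrt\alpha-\alpha)\,q+o_P(1).$$
*If $\alpha+\sqrt\alpha>1$, there are a Gaussian model and centered Gaussian shifts such that $E(\mathcal H_{\rm da})-E(\mathcal H_{\rm pi})$ has a positive limit for every sufficiently large $r$.*

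*Proof.* Appendix A.3. □

For large $r$, a unit of confounding variance adds about $1/\sqrt\alpha$ to the error, while a unit of noise variance adds about $\sqrt\alpha/(1-\sqrt\alpha)$. DA exchanges the first for the second, and the exchange is unfavorable once $\alpha+\sqrt\alpha>1$.

## 4 Calibrated Partial Identification

Residual variance that the fit no longer explains after DA need not be budgeted as confounding. We therefore define
$$\omega=\min\hat R_{\rm da}-\min\hat R,\qquad \mathcal H_{\rm cal}=\{\hat R_{\rm da}\le\min\hat R_{\rm da}+r^2-\omega\}.$$
This needs two least-squares fits and the same PI solver, run with squared radius $r^2-\omega$.

### 4.1 Better bounds with calibration

Let
$$\kappa(z)=\frac{(1+z)^2}{z},\qquad c(\alpha)=\inf_{0<z<z_\alpha}\kappa(z)=\begin{cases}4,&\alpha\le1/4,\\[2pt] \dfrac1{\sqrt\alpha\,(1-\sqrt\alpha)},&\alpha\ge1/4.\end{cases}$$

**Theorem 1** (robust bounds with calibrated DA). *Under Assumptions 1 and 2, the following hold for every $\alpha\in[0,1)$.*

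*(i) Global error. We have $\omega/(1-\alpha)\ge q-o_P(1)$ and*
$$E(\mathcal H_{\rm cal})\le E(\mathcal H_{\rm pi})-c(\alpha)\,\frac{\omega}{1-\alpha}+o_P(1).\tag{1}$$
*More precisely, for each fixed $z\in(0,z_\alpha)$,*
$$E(\mathcal H_{\rm cal})\le\Phi(z)-\kappa(z)\frac{\omega}{1-\alpha}+o_P(1).\tag{2}$$

*(ii) Query-averaged error. If $r\ge\beta$, then*
$$J(\mathcal H_{\rm cal})\le\big(1-\omega/r^2+o_P(1)\big)\,J(\mathcal H_{\rm pi}).$$

*(iii) Optimality. No larger constant can replace $c(\alpha)$ in (1). This remains so for Gaussian sources, one centered Gaussian shift per observation, and radii for which $\mathbb P(f\in\mathcal H_{\rm pi})\to1$.*

*Proof.* Appendix A.1. □

Neither error in (1) can be computed without knowing $f$, yet the data bound their difference. In particular, the gain is at least $4q-o_P(1)$ however close $\alpha$ is to one.

**Remark 1** (the transformations of SCPI). SCPI allows invariant transformations $\tilde X$ with $\mathbb E[\tilde X\mid X,Y]=X$, and its sensitivity model requires $(\tilde X,Y)$ to be Gaussian. Matching covariances shows that $(\tilde X,Y)$ then has the law of $(X+\gamma,Y)$, with an independent shift $\gamma\sim\mathcal N(0,\operatorname{Cov}(\tilde X-X))$. Our proofs use the original sample only through quantities with deterministic asymptotics. Hence (1), (2) and (ii) also hold for these transformations, with one copy per observation.

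### 4.2 Valid bounds with calibration

**Theorem 2** (valid bounds with calibrated DA). *For every sample and all invariant shifts with finite second moments, even data-dependent ones,*
$$f\in\mathcal H_{\rm cal}\iff f\in\mathcal H_{\rm pi}.$$
*If each $\pi_i$ has mean zero, then also $\mathcal H_{\rm cal}\subseteq\mathcal H_{\rm pi}\cap\mathcal H_{\rm da}$.*

*Proof.* Appendix A.2. □

An empty calibrated set therefore refutes the chosen radius. The inclusion also holds in the population, by the same proof. There the calibrated set inherits every upper bound in SCPI's Theorem 1, and is no worse than the baseline at each individual query.

The inclusion does not imply Theorem 1. It quantifies no gain, and it does not apply to independently sampled shifts, whose empirical means are nonzero.

## 5 Related Work

**Symmetry in causal inference.** Akbar et al. (2025) view invariant DA as a soft intervention and show that it reduces population confounding bias. SCPI carries this over to PI. Akbar et al. (2026) treat further PI models and approximate symmetry, and give observable conditions for sharpening. They study finite samples experimentally.

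**Calibration.** The calibration is elementary, and our contribution is its analysis. It holds fixed a bound on the residual variance, a constraint already present in Assumption 3 of SCPI. Sublevel sets of an empirical risk are also known as Rashomon sets (Fisher et al., 2019). The inclusion in Theorem 2 uses the equivalence between centered noise and a quadratic penalty (Bishop, 1995).

**High-dimensional regression.** Vankadara et al. (2022) compute the causal risk of ridge regression. Lin et al. (2022), Huang et al. (2022) and Morisset et al. (2026) analyze augmented estimators, and Patil et al. (2024) study negative ridge penalties. These works concern the risk of one estimator, whereas we bound the worst member of a set.

**Tools.** Lemma 3 uses the argument of Perlman & Olkin (1980). Lemma 4 is an information-plus-noise equivalent in the tradition of Hachem et al. (2007), proved by the method of Haagerup & Thorbjørnsen (2005). We include its proof because we need unbounded shifts and a confounded response. Lemma 5 applies Brailovskaya & van Handel (2024).

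## 6 Limitations, Assumptions and Future Work

**Asymptotics.** Theorem 2 is exact, but the other results come without convergence rates. We report no experiments. When $m>n$, the baseline set is unbounded.

**Scope.** Theorem 1 requires a linear model and exact invariance. Outside Remark 1, it does not cover data-dependent transformations such as flips and rotations.

## 7 Conclusion

For linear models with exogenous invariant shifts, the robustness of DA extends from infinite data to every limiting ratio $m/n<1$, once the radius is calibrated. The observed rise in training error then certifies a fall in worst-case causal error, with an optimal constant.

## A Proofs

**Notation.** We condition on the shifts; the unconditional statements follow by dominated convergence. Change coordinates so that $\Sigma=I$, and put $\tau^2=\beta^2+\sigma^2$.

From now on $X$ is the $n\times m$ matrix with rows $X_i^\top/\sqrt n$. The vector $\xi=Xb+\sigma\zeta$ has entries $\xi_i/\sqrt n$, with $\zeta$ collecting the scaled copies of $V_0$. Row $i$ of the matrix $N$ is the mean of $\pi_i$ divided by $\sqrt n$, and $D\succeq0$ is the average covariance of the $\pi_i$. Thus
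$$\Delta=N^\top N+D,\qquad q=\beta^2-b^\top(I+\Delta)^{-1}b .$$

Put $Z=X+N$ and $S=Z^\top Z+D$. Invariance gives $\hat R_{\rm da}(f+v)=\|\xi-Zv\|^2+v^\top Dv$. For $\eta<\lambda_{\min}(S)$, define
$$G_\eta=(S-\eta I)^{-1},\qquad Q_\eta=I-ZG_\eta Z^\top,$$
$$L(\eta)=\min_v\big\{\hat R_{\rm da}(f+v)-\eta\|v\|^2\big\}=\xi^\top Q_\eta\xi .$$
Write $L^\circ$ for the case $N=0$, $D=0$. Then $\omega=L(0)-L^\circ(0)$.

The spectral distribution of $X^\top X$ converges to the Marchenko–Pastur law $\nu$, which is a point mass at $1$ if $\alpha=0$. Its lower edge is $\lambda_-=(1-\sqrt\alpha)^2$. For $0\le\eta<\lambda_-$, its transform $g=\int(\lambda-\eta)^{-1}d\nu$ satisfies $1/g=1-\alpha-\eta-\alpha\eta g$.

The map $\eta\mapsto z=\eta g$ is an increasing bijection onto $[0,z_\alpha)$, with inverse $\eta(z)$. We always link $z$, $\eta$ and $g$ in this way, so that
$$1-\alpha(1+z)=\eta+1/g=(1+z)/g.\tag{3}$$
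Finally, set
$$\Lambda_z(a,t)=\big(1-a(1+z)\big)(\tau^2-t)-\eta(1+z)t,$$
$$\Phi_{t,\rho^2}(z)=\rho^2/\eta+\alpha(\tau^2-t)g+(1+z)t,$$
so that $\Phi=\Phi_{\beta^2,r^2}$.

### A.1 Proof of Theorem 1—robust bounds with calibrated DA

**Global error.** Take $a$ and $t$ from Lemma 6. Lemmas 6 and 7(a) give
$$\omega=(\alpha-a)(\tau^2-t)+(1-\alpha)(\beta^2-t)+o_P(1).\tag{4}$$
Since $a\le\alpha+o(1)$ and $\beta^2-t\ge q-o(1)$, we get $\omega\ge(1-\alpha)q-o_P(1)$.

Fix $z>0$. By (3), $1-\alpha(1+z)+\eta(1+z)=\eta\kappa(z)$. The same lemmas therefore give
$$L(\eta)-L^\circ(\eta)\ge(1+z)(\alpha-a)(\tau^2-t)+\eta\kappa(z)(\beta^2-t)-o_P(1).$$
Also $\eta\kappa(z)=(1+z)\big(1-\alpha(1+z)\big)\le(1+z)(1-\alpha)$. Comparing with (4),
$$L(\eta)-L^\circ(\eta)\ge\eta\,\kappa(z)\frac\omega{1-\alpha}-o_P(1).\tag{5}$$
Every $h\in\mathcal H_{\rm cal}$ satisfies
$$\eta\|h-f\|^2\le\hat R_{\rm da}(h)-L(\eta)\le r^2+L^\circ(0)-L(\eta).$$
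Lemma 7(a) gives $\big(r^2+L^\circ(0)-L^\circ(\eta)\big)/\eta\to\Phi(z)$, so (5) proves (2). For (1), choose $z$ with $\Phi(z)$ arbitrarily close to $\inf\Phi$, and use Lemma 1, $\kappa\ge c(\alpha)$ and $\omega\ge-o_P(1)$.

**Query-averaged error.** We may assume $\omega\le r^2$, since otherwise the set is empty. An ellipsoid with center $f+v$, shape $S$ and radius $\rho$ has
$$J=\mathbb E_x\big(|x^\top v|+\rho\|x\|_{S^{-1}}\big)^2 .$$
Here $v^\top Sv=\|\xi\|^2-L(0)$. Lemmas 3 and 5 give $\lambda_{\min}(S)\ge\lambda_--o_P(1)$, and hence $\|v\|=O_P(1)$. They also give
$$m^{-1}\operatorname{tr}S^{-1}\le(1-\alpha)^{-1}+o_P(1),$$
where for $\alpha=0$ we use the eigenvalue bound. By passing to subsequences, it suffices to treat two cases.

If $m\to\infty$, Minkowski's inequality gives $\big|\sqrt J-\rho\sqrt{\operatorname{tr}S^{-1}}\big|\le\|v\|$. Therefore
$$\frac{J(\mathcal H_{\rm cal})}m\le\frac{r^2-\omega}{1-\alpha}+o_P(1),\qquad \frac{J(\mathcal H_{\rm pi})}m\to\frac{r^2}{1-\alpha}.$$

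If $m$ is constant, then $\alpha=0$ and $J(\mathcal H_{\rm pi})\to\mathbb E(\beta|x_1|+r\|x\|)^2$. After DA, $S^{-1}\preceq(1+o_P(1))I$. Since $r\ge\beta$,
$$\|v\|^2\le\beta^2-\omega+o_P(1)\le(1-\omega/r^2)\beta^2+o_P(1).$$
Bound $\|x\|_{S^{-1}}$ by $(1+o_P(1))\|x\|$, and then rotate $v$ onto the first axis. This gives $J(\mathcal H_{\rm cal})\le(1-\omega/r^2)\,\mathbb E(\beta|x_1|+r\|x\|)^2+o_P(1)$, as required.

**Optimality.** Take Gaussian sources, $\beta=1$ and $m\ge2$. In terms of $\mu=1/\eta$,
$$z=\int\frac{d\nu}{\lambda\mu-1},\qquad g=\int\frac1\lambda\Big(1+\frac1{\lambda\mu-1}\Big)d\nu .$$
Both are decreasing and strictly convex in $\mu$. Hence $\Phi_{t,\rho^2}$ is strictly convex in $\mu$ for $0<t\le\tau^2$. A prescribed $z_*\in(0,z_\alpha)$ is the unique minimizer of $\Phi$ if we choose
$$r^2=\eta^2\frac{d}{d\eta}\big(\alpha\sigma^2g+z\big)\Big|_{z_*}\ \ge\ \frac{\eta(z_*)^2}{\eta'(z_*)} .$$

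We can make the last ratio exceed $1$ while $\kappa(z_*)$ is arbitrarily close to $c(\alpha)$. If $\alpha\ge1/4$, take $z_*$ near $z_\alpha$, where $\eta'\to0$ and $\eta\to\lambda_->0$. If $\alpha<1/4$, take $z_*$ slightly above $1$. With $p=\alpha(1+z)<1/2$ and $z>1$, we have
$$(1+z)^2(\eta^2-\eta')=(z-1)\big[z+1-p(2z+1)\big]+z^2p^2>0 .$$
For small $\sigma$ we thus have $r^2>1+\alpha\sigma^2$. Since $\hat R(f)-\min\hat R\to1+\alpha\sigma^2$ by Lemma 7(a), the radius is valid with probability tending to one.

Choose a unit vector $u$ with $(b^\top u)^2=\varepsilon$ small, and take $f\perp u$. Shift each observation once by an independent $\mathcal N(0,n\,uu^\top)$ vector. Lemma 7(b) gives $\omega\to(1-\alpha)\varepsilon$ and
$$E(\mathcal H_{\rm cal})\to\inf\Phi_{1-\varepsilon,\;r^2-(1-\alpha)\varepsilon}=\inf(\Phi-\varepsilon\kappa).$$
As $\varepsilon\to0$, the functions $\Phi-\varepsilon\kappa$ are convex in $\mu$ and converge locally uniformly to $\Phi$. Their minimizers $z_\varepsilon$ therefore tend to $z_*$. The limiting gain is
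$$\inf\Phi-\inf(\Phi-\varepsilon\kappa)\le\varepsilon\,\kappa(z_\varepsilon),$$
while $\omega/(1-\alpha)\to\varepsilon$. This rules out every constant larger than $c(\alpha)$. □

### A.2 Proof of Theorem 2—valid bounds with calibrated DA

By definition, $\mathcal H_{\rm cal}=\{\hat R_{\rm da}\le\min\hat R+r^2\}$. Invariance gives $\hat R_{\rm da}(f)=\hat R(f)$, which proves the equivalence. For mean-zero shifts, $\hat R_{\rm da}(h)=\hat R(h)+h^\top\Delta h\ge\hat R(h)$. This gives $\mathcal H_{\rm cal}\subseteq\mathcal H_{\rm pi}$. It also gives $\omega\ge0$, and hence $\mathcal H_{\rm cal}\subseteq\mathcal H_{\rm da}$. □

### A.3 Proof of Proposition 1—DA with a fixed radius

By Lemmas 2 and 6, for each fixed $z>0$,
$$E(\mathcal H_{\rm da})\le\Phi_{t,r^2}(z)+o_P(1)=\Phi(z)-(\beta^2-t)(1+z-\alpha g)+o_P(1).$$
By (3), $1+z-\alpha g=g\big(1-\alpha(1+z)-\alpha\big)$. We have $g\ge1$ and $\alpha(1+z)\le\sqrt\alpha$. So this factor is at least $1-\sqrt\alpha-\alpha$ whenever the latter is nonnegative. Use $\beta^2-t\ge q-o(1)$, optimize over $z$, and apply Lemma 1.

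For the converse, take Gaussian sources, $\beta>0$, $u=b/\beta$, $f\perp u$, and shifts $\mathcal N(0,n\,uu^\top)$. Lemma 7(b) gives $E(\mathcal H_{\rm da})\to\inf\Phi_{0,r^2}$.

The function $\Phi_{t,r^2}-r^2/\eta$ is bounded, increasing in $\eta$, and independent of $r$. As $r\to\infty$, near-minimizers of $\Phi_{t,r^2}$ must therefore approach $\eta=\lambda_-$, and
$$\inf\Phi_{t,r^2}-\frac{r^2}{\lambda_-}\longrightarrow\frac t{\sqrt\alpha}+(\tau^2-t)\frac{\sqrt\alpha}{1-\sqrt\alpha}.$$
When $\alpha+\sqrt\alpha>1$, the value at $t=0$ exceeds the value at $t=\beta^2$. □

### A.4 Supporting lemmas

**Lemma 2** (duality). *If $S\succ0$ and $\rho>0$, the set $\mathcal H=\{\hat R_{\rm da}\le L(0)+\rho^2\}$ satisfies*
$$E(\mathcal H)=\inf_{0<\eta<\lambda_{\min}(S)}\Big\{\frac{\rho^2}\eta+\Psi(\eta)\Big\},\qquad\Psi(\eta)=\frac{L(0)-L(\eta)}\eta .$$
*Suppose further that $\rho\to\rho_\infty>0$, $\lambda_{\min}(S)\to\lambda_-$, and $\Psi\to\Psi_\infty$ pointwise on $(0,\lambda_-)$, with deterministic limits. Then $E(\mathcal H)\to\inf_{0<\eta<\lambda_-}\{\rho_\infty^2/\eta+\Psi_\infty(\eta)\}$.*

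*Proof.* By the S-lemma, $E(\mathcal H)\le M$ holds if and only if some $\mu\ge0$ satisfies
$$\|v\|^2-M\le\mu\big(\hat R_{\rm da}(f+v)-L(0)-\rho^2\big)\quad\text{for all }v.$$
This forces $\mu\ge1/\lambda_{\min}(S)$. Setting $\eta=1/\mu$ gives the formula. The endpoint can be omitted because $L$ is nonincreasing.

For the limit, the upper bound follows by fixing $\eta$. For the lower bound, note that $\Psi(\eta)=\xi^\top ZG_0G_\eta Z^\top\xi$ is nonnegative and nondecreasing. Take a geometric grid of ratio $1+\varepsilon$ with $\eta_1<\dots<\eta_k<\lambda_-<(1+\varepsilon)\eta_k$, where $\rho_\infty^2/\eta_1$ exceeds the claimed limit. Below $\eta_1$ the objective is at least $\rho^2/\eta_1$. On $[\eta_j,(1+\varepsilon)\eta_j]$ it is at least its value at $\eta_j$ divided by $1+\varepsilon$. Let $n\to\infty$ and then $\varepsilon\to0$. □

**Lemma 3** (shifts raise singular values). *For Gaussian sources and fixed $\eta\in[0,\lambda_-)$,*
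$$\lambda_{\min}(Z^\top Z)\ge\lambda_--o_P(1),\qquad n^{-1}\operatorname{tr}G_\eta\le\alpha g+o_P(1).$$

*Proof.* The law of the ordered singular values $\varsigma$ of $X+N$ has a density with respect to that for $X$. By orthogonal invariance, this density is proportional to
$$\mathbb E_{U,U'}\exp\big(n\operatorname{tr}(N^\top U\operatorname{diag}(\varsigma)U'^\top)\big),$$
where $U,U'$ are independent uniform orthonormal frames. It is convex and even in each $\varsigma_j$, hence nondecreasing for $\varsigma_j\ge0$.

The ordered eigenvalues of a central Wishart matrix with identity covariance are associated: nondecreasing functions of them have nonnegative covariance (Dykstra & Hewett, 1978). So every event that is decreasing in the singular values is at most as likely for $X+N$ as for $X$.

For $X$, we have $\mathbb P(\varsigma_{\min}\le1-\sqrt{m/n}-\varepsilon)\le e^{-n\varepsilon^2/2}$ (Davidson & Szarek, 2001). This proves the first claim. For the second, fix $\eta_1\in(\eta,\lambda_-)$. The statistic $n^{-1}\sum_j(\max(\varsigma_j^2,\eta_1)-\eta)^{-1}$ is nonincreasing in $\varsigma$, and for $X$ it tends to $\alpha g$. Compare its upper tails and use $S\succeq Z^\top Z$. □

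**Lemma 4** (deterministic equivalent). *For Gaussian sources and fixed $\eta\in[0,\lambda_-)$, there are bounded deterministic sequences $s_\eta\ge0$ and $\delta_\eta$ with*
$$n^{-1}\operatorname{tr}G_\eta=s_\eta+o_P(1),\qquad n^{-1}\operatorname{tr}Q_\eta=\delta_\eta+o_P(1).$$
*The matrix $A_\eta=(\delta_\eta-\eta)I+N^\top N/(1+s_\eta)+D$ is invertible for large $n$, and*

*(a) $s_\eta=n^{-1}\operatorname{tr}A_\eta^{-1}+o(1)$;*

*(b) $\delta_\eta=(1+s_\eta)^{-1}-(1+s_\eta)^{-2}\,n^{-1}\operatorname{tr}(NA_\eta^{-1}N^\top)+o(1)$;*

*(c) $L(\eta)=\delta_\eta\tau^2-\delta_\eta^2\,b^\top A_\eta^{-1}b+o_P(1)$.*

*Proof.* Drop the subscript $\eta$, and fix $\eta<\eta_1<\eta_2<\lambda_-$. Let $\chi\in[0,1]$ be a fixed Lipschitz function of $\varsigma_{\min}(Z)$, equal to $0$ below $\sqrt{\eta_1}$ and to $1$ above $\sqrt{\eta_2}$. By Lemma 3, $\mathbb P(\chi=1)\to1$. Set
$$H=\begin{pmatrix}I&Z\\Z^\top&\eta I-D\end{pmatrix},\qquad K=H^{-1}=\begin{pmatrix}Q&ZG\\GZ^\top&-G\end{pmatrix}.$$
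On the support of $\chi$ we have $S\succeq\eta_1I$ and $Z^\top Z\preceq S$. Hence $\|K\|\le C$ there, with $C$ independent of $N$ and $D$.

**Concentration.** Put $\hat s=n^{-1}\operatorname{tr}G$ and $\hat\delta=n^{-1}\operatorname{tr}Q$. Since $dK=-K\,dH\,K$, the gradients of $\chi\hat s$, $\chi\hat\delta$ and $\chi\,\xi^\top Q\xi$ in $(X,\zeta)$ have Euclidean norm $O(1+\|\xi\|^2)$. By the Gaussian Poincaré inequality, their variances are $O(1/n)$. Define $s=\mathbb E\chi\hat s$, $\delta=\mathbb E\chi\hat\delta$ and $\bar K=\mathbb E\chi K$.

**The mean of $K$.** Write $H=H_0+W$, where $W=\sum_{i,j}X_{ij}E_{ij}$ and $E_{ij}=e_ie_{n+j}^\top+e_{n+j}e_i^\top$. Gaussian integration by parts gives
$$\mathbb E[\chi WK]=-\frac1n\mathbb E\Big[\chi\sum_{i,j}E_{ij}KE_{ij}K\Big]+\frac1n\mathbb E\Big[\sum_{i,j}(\partial_{ij}\chi)E_{ij}K\Big].$$
The second term has norm $O(1/n)$, because $\|\nabla\chi\|_F$ is bounded. In the first,
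$$\frac1n\sum_{i,j}E_{ij}KE_{ij}=\begin{pmatrix}-\hat sI&ZG/n\\GZ^\top/n&\hat\delta I\end{pmatrix}.$$
Taking expectations in $\chi HK=\chi I$ therefore gives, in operator norm,
$$\bar H\bar K=I+o(1),\qquad\bar H=\begin{pmatrix}(1+s)I&N\\N^\top&(\eta-\delta)I-D\end{pmatrix}.$$
So $\bar H$ is invertible, and $\bar H^{-1}=\bar K(\bar H\bar K)^{-1}=\bar K+o(1)$. The Schur complement of its upper block is $-A$. The lower block of the inverse gives $\mathbb E\chi G=A^{-1}+o(1)$, and hence (a). The upper block gives (b).

**The confounded response.** Put $p=Xb$, $w=ZGb$ and $\partial_i=\sum_jb_j\partial_{ij}$. Then
$$\partial_ip=\beta^2e_i,\qquad\partial_iQ=-Qe_iw^\top-we_i^\top Q,\qquad\partial_iw=(b^\top Gb)Qe_i-w_iw .$$
Apply $\mathbb E[p_i\varphi]=n^{-1}\mathbb E[\partial_i\varphi]$ to $\varphi=\chi(Qp)_i$ and to $\varphi=\chi w_i$, and sum over $i$:
$$\mathbb E[\chi\,p^\top Qp]=\mathbb E[\chi\hat\delta(\beta^2-w^\top p)]+O(1/n),\qquad\mathbb E[\chi\,w^\top p]=\mathbb E[\chi\hat\delta\,b^\top Gb]+O(1/n).$$
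The error terms collect $w^\top Qp/n$, $\|w\|^2/n$ and the derivatives of $\chi$. Hence
$$\mathbb E[\chi\,p^\top Qp]=\delta\beta^2-\delta^2b^\top A^{-1}b+o(1).$$
Since $\zeta$ is independent of $X$, it contributes a further $\sigma^2\delta$ to $\mathbb E[\chi\,\xi^\top Q\xi]$. Concentration now gives (c). □

**Lemma 5** (non-Gaussian sources). *Let the superscript $\mathcal N$ denote the model with Gaussian sources and the same $N,D,b,\sigma$. For fixed $\eta\in[0,\lambda_-)$, we have $\mathbb P(S\succ\eta I)\to1$,*
$$L(\eta)-L^{\mathcal N}(\eta)\to0,\qquad n^{-1}\operatorname{tr}G_\eta-n^{-1}\operatorname{tr}G^{\mathcal N}_\eta\to0 .$$

*Proof.* We use the spectrum and resolvent universality theorems of Brailovskaya & van Handel (2024, Section 2.2). Let a symmetric $d\times d$ matrix $M$ be an arbitrary deterministic matrix plus independent centered summands of norm at most $\varrho$. Let $M^{\mathcal N}$ be Gaussian with the same mean and covariance. Put
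$$v^2=\|\mathbb E(M-\mathbb EM)^2\|,\qquad v_*^2=\sup_{\|u\|=\|w\|=1}\mathbb E|\langle u,(M-\mathbb EM)w\rangle|^2 .$$
The theorems state that the expected Hausdorff distance between the two spectra is
$$O\big(v_*\log^{1/2}d+\varrho^{1/3}v^{2/3}\log^{2/3}d+\varrho\log d\big),$$
and that, for $\varepsilon>0$,
$$\|\mathbb E(M-\mathrm i\varepsilon I)^{-1}-\mathbb E(M^{\mathcal N}-\mathrm i\varepsilon I)^{-1}\|=O\big((\varrho v^2+\varrho^3\log d)/\varepsilon^4\big).$$

**Linearization.** For $\theta\in[-1,\eta]$ and a constant $k>0$, set
$$\tilde Z=[Z,-\xi],\quad P_\theta=\operatorname{diag}(D-\theta I,k),\quad F_\theta=\tilde Z^\top\tilde Z+P_\theta,\quad M_\theta=\begin{pmatrix}I&\tilde Z\\\tilde Z^\top&-P_\theta\end{pmatrix}.$$
The matrix $M_\theta$ is invertible exactly when $F_\theta$ is, and the lower block of its inverse is $-F_\theta^{-1}$. When $F_\theta\succ0$,
$$F_\theta^{-1}=\operatorname{diag}(G_\theta,0)+\frac{\ell\ell^\top}{L(\theta)+k},\qquad\ell=\begin{pmatrix}G_\theta Z^\top\xi\\1\end{pmatrix}.\tag{6}$$

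All bounds in the next two paragraphs hold with probability tending to one. In the Gaussian model, Lemma 3 bounds $G_\theta$, $ZG_\theta$ and $L(\theta)$ uniformly in $\theta$. Choose $k$ so that $L^{\mathcal N}(\theta)+k\ge1$. Then (6) and $\tilde Z^\top\tilde Z\preceq F_\theta+I$ give $\|(M^{\mathcal N}_\theta)^{-1}\|\le C$ for all $\theta\in[-1,\eta]$.

**Positivity.** Replace each source by a bounded, standardized function of it at $L^2$-distance at most $\varepsilon$, and call the resulting matrix $M'_\theta$. An $n\times n$ matrix of i.i.d. centered entries with variance at most $\varepsilon^2$ and finite fourth moment has norm at most $(2\varepsilon+o_P(1))\sqrt n$ (Yin et al., 1988). Hence $\|M_\theta-M'_\theta\|=O(\varepsilon)$. For $M'_\theta$ and fixed $\varepsilon$, we have $v=O(1)$ and $\varrho,v_*=O(n^{-1/2})$. Apply spectrum universality on a finite grid of $\theta$ with mesh $1/(8C)$. Since the matrices are 1-Lipschitz in $\theta$, for small $\varepsilon$ both $M_\theta$ and $M_\theta'$ have inverses of norm at most $2C$ throughout $[-1,\eta]$. As $F_{-1}\succ0$, continuity gives $F_\eta\succ0$, and so $S\succ\eta I$.

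**Values.** Let $K'=(M'_\eta-\mathrm i\varepsilon I)^{-1}$. Source $j$ of observation $i$ enters $M'_\eta$ through $e_iw_j^\top+w_je_i^\top$, for deterministic vectors $w_j$ with $\|\sum_jw_jw_j^\top\|=O(1)$. For a real unit vector $u$, put $x_i=|e_i^\top K'u|$ and $y_j=|w_j^\top K'u|$. Then $\sum x_i^2+\sum y_j^2=O_\varepsilon(1)$.

By the second-order resolvent identity, resampling this source changes $u^\top K'u$ by
$$O_\varepsilon\big(x_iy_j/\sqrt n+(x_i^2+y_j^2)/n\big).$$
The Efron–Stein inequality gives $\operatorname{Var}(u^\top K'u)=O_\varepsilon(1/n)$. The Poincaré inequality gives the same bound in the Gaussian model.

Now let $\Pi\succeq0$ be deterministic with trace at most one. The variance bounds, resolvent universality and the bounds on the inverses give
$$\operatorname{tr}\Pi M_\eta^{-1}-\operatorname{tr}\Pi(M_\eta^{\mathcal N})^{-1}=O(\varepsilon)+o_P(1).$$
Let $\varepsilon\to0$. By (6), the last diagonal entry gives the claim for $L$, since $L^{\mathcal N}(\eta)+k$ is bounded above and below. The preceding $m$ diagonal entries, each with weight $1/n$, give the trace claim, because the rank-one term contributes $O_P(1/n)$. □

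**Lemma 6** (comparison principle). *Under Assumptions 1 and 2, there are bounded deterministic sequences $a\le\alpha+o(1)$ and $t\in[0,\beta^2]$, with $t\le\beta^2-q+o(1)$, such that*
$$L(0)=\Lambda_0(a,t)+o_P(1),\qquad L(\eta)\ge\Lambda_z(a,t)-o_P(1)\quad\text{for every fixed }z\in(0,z_\alpha).$$

*Proof.* By Lemma 5 we may assume Gaussian sources. Define
$$a=1-\delta_0,\qquad t=\delta_0\,b^\top A_0^{-1}b,\qquad e=\delta_\eta-\eta .$$
The formula for $L(0)$ is Lemma 4(c).

**Scalar bounds.** From $Z^\top Z\preceq S$ and $G_\eta-G_0=\eta G_0G_\eta\succeq0$,
$$n-m\le\operatorname{tr}Q_0\le n,\qquad0\le\operatorname{tr}Q_0-\operatorname{tr}Q_\eta\le\eta\operatorname{tr}G_\eta .$$
Thus, up to $o(1)$ terms,
$$0\le a\le\alpha,\qquad0\le\delta_0-\delta_\eta\le\eta s_\eta .\tag{7}$$
Lemma 3 and (3) now give $e\ge1/g-o(1)$. In particular, $A_0$ and $A_\eta$ are positive definite for large $n$. Since $A_0\succeq\delta_0I$, we have $0\le t\le\beta^2$.

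Lemma 4(b) gives $\delta_0(1+s_0)\le1+o(1)$. This has two consequences:
$$\delta_0s_0\le a+o(1),\qquad A_0/\delta_0\succeq(1-o(1))(I+\Delta).\tag{8}$$
The second proves $t\le\beta^2-q+o(1)$.

**Matrix comparison.** We claim that, for large $n$,
$$A_\eta\succeq(e/\delta_0)\,A_0.\tag{9}$$
Put $\vartheta=e/\delta_0$ and $\theta=(1+s_0)/(1+s_\eta)$. By (7), $\vartheta\le1-\eta+o(1)$. Hence
$$A_\eta=\vartheta\,\delta_0I+\theta\,\frac{N^\top N}{1+s_0}+D\succeq\min(\vartheta,\theta)\,A_0 .$$
Suppose $\theta<\vartheta$ along a subsequence. Inverting and applying Lemma 4(a) gives $\theta s_\eta\le s_0+o(1)$. Then
$$1+s_0=\theta+\theta s_\eta\le\theta+s_0+o(1),$$
so $\theta\ge1-o(1)$. This contradicts $\theta<\vartheta\le1-\eta+o(1)$, and (9) follows.

**Conclusion.** Inverting (9) gives $b^\top A_\eta^{-1}b\le t/e$. Taking traces and using (8) gives
$$s_\eta\le\delta_0s_0/e+o(1)\le ga+o(1).$$
By (7), it follows that $\delta_\eta\ge1-a(1+z)-o(1)$. Also $\delta_\eta/e=1+\eta/e\le1+z+o(1)$. Lemma 4(c) now yields
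$$L(\eta)\ge\delta_\eta\tau^2-\frac{\delta_\eta^2}et-o_P(1)=\delta_\eta(\tau^2-t)-\eta\frac{\delta_\eta}et-o_P(1)\ge\Lambda_z(a,t)-o_P(1).\qquad\square$$

**Lemma 7** (cases of equality). *Under Assumptions 1 and 2, consider either of the following cases.*

*(a) There is no augmentation, and $t=\beta^2$.*

*(b) The sources are Gaussian, $m\ge2$, $\Delta=d_nuu^\top$ with $\|u\|=1$ and $d_n\to\infty$, and $t=\beta^2-(b^\top u)^2$ is constant.*

*Then $L(\eta)\to\Lambda_z(\alpha,t)$ for every $z\in[0,z_\alpha)$. If $\hat\rho\to\rho>0$, then also*
$$E\big(\{\hat R_{\rm da}\le L(0)+\hat\rho^2\}\big)\to\inf_z\Phi_{t,\rho^2}(z).$$

*Proof.* In case (b), $S$ and $X^\top X$ have the same compression to $u^\perp$. By interlacing, the Marchenko–Pastur law, and Lemmas 3 and 5, both cases satisfy $\lambda_{\min}(S)\to\lambda_-$ and $n^{-1}\operatorname{tr}G_\eta\to\alpha g$.

To compute the limit of $L$, we may assume Gaussian sources by Lemma 5. We have
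$$\operatorname{tr}Q_\eta=n-m-\eta\operatorname{tr}G_\eta+\operatorname{tr}(DG_\eta).$$
The last term is $O_P(1)$, since $D\preceq S$ has rank at most one. So $\delta_\eta\to1-\alpha(1+z)$, and $\delta_\eta-\eta\to1/g$ by (3).

Now $A_\eta=(\delta_\eta-\eta)I+d'_nuu^\top$, where $d'_n=0$ in case (a) and $d'_n\ge d_n/(1+s_\eta)\to\infty$ in case (b). Hence $b^\top A_\eta^{-1}b\to gt$. Lemma 4(c) and (3) give $L(\eta)\to\Lambda_z(\alpha,t)$. The last claim follows from Lemma 2, because
$$\big(\rho^2+\Lambda_0(\alpha,t)-\Lambda_z(\alpha,t)\big)/\eta=\Phi_{t,\rho^2}(z).\qquad\square$$
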